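\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\title{Robust Learning of Polynomial Threshold Functions\\ of Every Degree via Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that some polynomial of degree $k$ on $\R^d$ classifies a distribution correctly under all perturbations of size $R$. How much of this radius can be kept by a polynomial of degree $k$ that is learned in polynomial time? Awasthi, Dutta and Vijayaraghavan gave algorithms for $k\le2$ and left general degree open. Their method needs an efficient attack, and from degree four on it is NP-hard to attack with any finite loss in radius. Writing our constraints as in the S-procedure formulation of adversarial training for quadratic networks due to Kuelbs, Lall and Pilanci, we show that one semidefinite program (SDP) learns a polynomial of degree $k$ that is certifiably robust at radius $R/O(k^3\sqrt d)$. This holds for every degree, every norm and every distribution. We also prove that the exponent of $d$ is optimal for every fixed $k\ge6$. Achieving radius $R/d^{1/2-\alpha}$ for some $\alpha>0$ implies $\mathrm{NP}=\mathrm{RP}$ for $\ell_p$ norms, and $\mathrm{NP}\subseteq\mathrm{P/poly}$ for an arbitrary sequence of norms. From degree six on, the price of efficient proper robust learning is therefore $d^{1/2\pm o(1)}$, whatever the norm.
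\end{abstract}

\section{Introduction}
Small perturbations of an input can change the prediction of an accurate classifier \citep{goodfellow}. Even when a model class contains a classifier that resists such perturbations, it may be hard to find one. Polynomial threshold functions (PTFs) are a basic test case. They include all classifiers computed by networks with polynomial activations, and at fixed degree they can be learned by linear programming when there is no adversary.

\citet{adv} measured the cost of robustness by the factor $\gamma$ that an efficient learner loses in the perturbation radius. For $\ell_\infty$ perturbations they obtained $\gamma=1$ in degree one and $\gamma=O(\sqrt{\log d})$ in degree two, and they asked for algorithms in general degree. Their hardness results concern degree two and at most polylogarithmic factors. Later work treats halfspaces with label noise \citep{mgds,dkm}, and agnostic learning by polynomials trained under robustness constraints \citep{lv,lmv}. One can also train on noisy examples and predict by a vote over noise \citep{cohen,apu}. The resulting classifier is not a PTF. Moreover, Gaussian noise that fits in an $\ell_p$ ball gives up a factor of roughly $\sqrt d$ for $p=2$ and roughly $d$ for $p=1$.

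\citet{klp} take a route that needs no attack. For networks with activations of degree two, they use the S-procedure to turn robustness on a Euclidean ball into a matrix inequality that is linear in the lifted weights. The classifier and its certificates are then found together by one SDP. Our training program takes this form in every degree. The matrix inequality is no longer exact, and the given robust polynomial may fail it at every radius. We show that a different polynomial of the same degree satisfies it, at all data points simultaneously. We are not aware of an earlier efficient learner in the model of \citet{adv} for any $k\ge3$, or of an earlier lower bound in that model that is polynomial in $d$.

\subsection{Contributions}
We give (1) an SDP that robustly learns PTFs of degree $k$ with $\gamma=O(k^3\sqrt d)$ in every norm, (2) a linear map on polynomials that turns true robustness into certified robustness with this loss, and (3) a proof that the exponent $1/2$ cannot be improved for any norm when $k\ge6$. The lower bound applies to the task of finding a classifier, under the promise that a robust one exists. For $k\in\{3,4,5\}$ the algorithm applies, but we do not determine the best exponent.

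\subsection{Paper Organization \& Notation}
Section \ref{sec:background} defines the learning problem and recalls the quadratic case. Section \ref{sec:main} presents the training program and our results (Theorems \ref{thm:main}, \ref{thm:smooth} and \ref{thm:hard}). Section \ref{sec:conclusion} lists the remaining questions. The theorems are proved in Appendix \ref{app:main}, with auxiliary lemmas in Appendix \ref{app:lemmas}.

\textbf{Notation:} Let $[n]=\{1,\dots,n\}$, and let $\cP_k$ be the space of real polynomials of degree at most $k$ on $\R^d$. The tensor of $j$-th partial derivatives of $q$ is $\nabla^jq$, and $\|\cdot\|_F$ is the Euclidean norm of the entries of a tensor. Perturbations are measured in a norm $\|\cdot\|$ with closed unit ball $B$, and $B_2$ is the Euclidean unit ball. We write $e_i$ for a standard basis vector and $\one$ for the all-ones vector. As in \citet{adv}, $\sign(0)=+1$. Throughout, $k\ge2$, and polynomial running time refers to fixed $k$.

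\section{Robust Learning in Degree Two}
\label{sec:background}
We state the learning problem in \ref{sec:model} and the convex formulation for quadratics in \ref{sec:quadratic}.

\subsection{The Learning Problem}
\label{sec:model}
For a distribution of examples $(x,y)$ with $x\in\R^d$ and $y\in\{-1,1\}$, the robust error of a polynomial $q$ at radius $r$ is
\[
\err_r(q)=\Pr\big[\,\sign q(x+\Delta)\ne y\ \text{ for some }\Delta\in rB\,\big].
\]
Following \citet{adv}, an algorithm \emph{learns PTFs of degree $k$ with radius factor $\gamma$} if it has the following property. It receives $R,\epsilon,\delta>0$ and samples from any distribution for which some $f\in\cP_k$ has $\err_R(f)=0$. With probability at least $1-\delta$, it outputs the coefficients of some $q\in\cP_k$ with $\err_{R/\gamma}(q)\le\epsilon$. The learner is proper, since $q$ lies in the same class as $f$.

All inputs are rational. The learner is \emph{efficient} if its sample size is polynomial in $d$, $1/\epsilon$ and $1/\delta$, and its running time is polynomial in these quantities and the bit length of its input.

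\subsection{Quadratic Classifiers}
\label{sec:quadratic}
We use the S-procedure in the following strict form.

\begin{thm}[S-procedure; see \citet{polik}]
\label{thm:s}
Let $Z$ be symmetric, let $\rho>0$, and put $J_\rho=\diag(-\rho,I)$. Then $(1,\xi)^TZ(1,\xi)>0$ for all $\|\xi\|_2^2\le\rho$ if and only if $Z+\lambda J_\rho\succ0$ for some $\lambda>0$.
\end{thm}
This follows from the usual non-strict statement, applied to $Z$ minus a small multiple of $I$. For a quadratic $q$ we have
\begin{equation}
\label{eq:quadratic}
q(x+ru)=\begin{bmatrix}1\\u\end{bmatrix}^TZ_x(q)\begin{bmatrix}1\\u\end{bmatrix},\qquad
Z_x(q)=\begin{bmatrix}q(x)&\frac r2\nabla q(x)^T\\[1mm]\frac r2\nabla q(x)&\frac{r^2}2\nabla^2q(x)\end{bmatrix}.
\end{equation}
Hence $yq>0$ on $x+rB_2$ exactly when $yZ_x(q)+\lambda J_1\succ0$ for some $\lambda>0$. This inequality is jointly linear in $q$ and $\lambda$, which is the basis of the exact training program of \citet{klp}.

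No comparable test is available in degree four. At the origin, the sign of a quartic form has an adversarial example at every radius if the form takes a negative value, and at no radius otherwise. Telling these cases apart is NP-hard \citep{murty}. Thus the approximate attacks required by the learning framework of \citet{adv} are NP-hard to carry out for $k\ge4$, whatever finite factor is allowed.

\section{Robust Learning in Every Degree}
\label{sec:main}
Subsection \ref{sec:upper} gives the training program and its guarantee. Subsection \ref{sec:lower} gives the matching lower bound.

\subsection{The Convex Training Program}
\label{sec:upper}
We first choose coordinates. Call the norm \emph{normalized} if $B\subseteq B_2$ and there is a finitely supported probability measure $\nu$ on $B$ with
\begin{equation}
\label{eq:john}
\E_{v\sim\nu}\,vv^T\succeq\frac1{4d}I.
\end{equation}
Every norm can be normalized by a linear change of variables. Indeed, let $\mathcal E$ be the ellipsoid of least volume containing $B$. In coordinates where $\mathcal E=B_2$, the theorem of \citet{john} gives a finitely supported probability measure on $B$ with second moment $I/d$. So the substitution $x=Wx'$ works for any rational matrix $W$ with $\mathcal E\subseteq WB_2\subseteq2\mathcal E$. For $\ell_p$ one can take $W=\lceil d^{1/2-1/p}\rceil I$. The matrix $W$ is all that our learner needs to know about the norm.

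Next we lift the perturbation. Let $k_0=\lceil k/2\rceil$ and
\[
\xi(u)=(u,u^{\otimes2},\dots,u^{\otimes k_0}),
\]
so that $\|\xi(u)\|_2^2\le k_0$ for $u\in B$. For $q\in\cP_k$, form a matrix with blocks indexed by $0,\dots,k_0$. For each $0\le j\le k$, reshape $r^j\nabla^jq(x)/j!$ into a $d^{\lfloor j/2\rfloor}\times d^{\lceil j/2\rceil}$ matrix and place it in block $(\lfloor j/2\rfloor,\lceil j/2\rceil)$. All other blocks are zero. Let $Z_x(q)$ be the symmetric part of the result. It is linear in $q$, it agrees with (\ref{eq:quadratic}) for $k=2$, and Taylor's formula gives
\begin{equation}
\label{eq:lift}
q(x+ru)=(1,\xi(u))^TZ_x(q)\,(1,\xi(u)).
\end{equation}
We ask for the correct sign on the whole lifted ball $\|\xi\|_2^2\le k_0$. By Theorem \ref{thm:s}, for training data $\{x_i,y_i\}_{i=1}^n$ this is the following SDP.
\begin{equation}
\label{eq:sdp}
\begin{aligned}
\text{find}\quad&q\in\cP_k,\ \lambda\in\R^n\\
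\text{subject to}\quad&y_iZ_{x_i}(q)+\lambda_iJ_{k_0}\succ0,\quad\lambda_i>0\qquad\forall i\in[n].
\end{aligned}
\end{equation}
We say that $q$ is \emph{certified} at $(x,y)$ if the corresponding constraint holds for some multiplier. By (\ref{eq:lift}), this implies $yq>0$ on $x+rB$.

\begin{thm}[Main result]
\label{thm:main}
Let the norm be normalized, and put $\gamma=700k^3\lceil\sqrt d\,\rceil$ and $r=R/\gamma$. If some $f\in\cP_k$ classifies the training data robustly at radius $R$, then (\ref{eq:sdp}) is feasible, and a solution can be found in polynomial time. Returning this solution is an efficient learner for PTFs of degree $k$ with radius factor $\gamma$. With probability at least $1-\delta$, its output is certified on a $1-\epsilon$ fraction of the distribution.
\end{thm}
No margin or coefficient bound on $f$ is assumed. The feasibility of (\ref{eq:sdp}) rests on the following inequality of Harnack type.

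\begin{thm}[Smoothing]
\label{thm:smooth}
Let the norm be normalized and let $R>0$. There is an invertible linear map $\cS:\cP_k\to\cP_k$ with the following property. If $f\ne0$, $y\in\{-1,1\}$ and $yf\ge0$ on $x+RB$, then $q=\cS f$ satisfies $yq(x)>0$ and
\begin{equation}
\label{eq:harnack}
\|\nabla^jq(x)\|_F\le2\left(\frac{70k^{5/2}\sqrt d}R\right)^{j}yq(x)\qquad\forall j\in[k].
\end{equation}
\end{thm}
The map $\cS$ does not depend on $(x,y)$, so one polynomial $q$ serves all examples. It averages $f$ over a lazy random walk with at most $6k$ steps, in directions drawn from $\nu$. Averaging against a kernel is a classical way to obtain positivity certificates \citep{reznick,fangfawzi}. Here the walk need not have a density, and for $\ell_1$ it changes only $O(k)$ coordinates. Its effect comes from the principle, going back to \citet{glaeser}, that the derivative of a nonnegative function is controlled by the square root of its value. Both theorems are proved in Appendix \ref{app:upper}.

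\subsection{Optimality of the Radius}
\label{sec:lower}
The loss of $\sqrt d$ is shared by every efficient learner.

\begin{thm}[Lower bound]
\label{thm:hard}
Fix $k\ge6$ and $0<\alpha<1/2$. Suppose that PTFs of degree $k$ are efficiently learnable with radius factor $d^{1/2-\alpha}$.
\begin{enumerate}
\item[(a)] If the norm is $\ell_p$, with $p\ge1$ rational or $p=\infty$, then $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] If the norms form an arbitrary sequence of normalized norms, one for each dimension, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
For the norms in (a), there is also a constant $C_k$ such that efficient learning with radius factor $\sqrt d/(\log_2d)^{C_k}$ for all large $d$ would refute the randomized exponential time hypothesis.
\end{thm}
Hardness of checking robustness does not imply this theorem, because a learner never has to check its answer. Our reduction makes the learner reveal a bit of a hidden satisfying assignment. It places many copies of a small nonnegative quartic form on different groups of coordinates. The learner can protect a copy by adding terms of lower degree, as $\cS$ does. However, the negative examples limit the total of these terms over all copies. At radius well above $R/\sqrt d$ the permitted total is too small, and robustness determines the sign of a certain sum of leading coefficients. That sign is the hidden bit. The proof is in Appendix \ref{app:lower}.

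\section{Conclusion}
\label{sec:conclusion}
Searching jointly for a classifier and its S-procedure certificates gives efficient robust learning in every degree, including degrees at which approximate attacks are NP-hard. The radius shrinks by $O(\sqrt d)$ at fixed degree. From degree six on this exponent is optimal in every norm, and for $\ell_p$ norms the bound is tight up to polylogarithmic factors under the randomized exponential time hypothesis.

Three questions remain. We do not know the optimal exponent in degrees three, four and five. Our lower bound uses the requirement that the output have degree at most $k$, and it does not address learners that may use a larger degree. Finally, our learning guarantee assumes a classifier with zero robust error, so label noise calls for further ideas.

\begin{thebibliography}{99}

\bibitem[Ashtiani et~al.(2023)]{apu}
H.~Ashtiani, V.~Pathak, and R.~Urner. Adversarially robust learning with tolerance. In \emph{Algorithmic Learning Theory}, 2023. arXiv:2203.00849.

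\bibitem[Awasthi et~al.(2019)]{adv}
P.~Awasthi, A.~Dutta, and A.~Vijayaraghavan. On robustness to adversarial examples and polynomial optimization. In \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1911.04681.

\bibitem[Basu et~al.(2006)]{bpr}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Blumer et~al.(1989)]{behw}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965, 1989.

\bibitem[Borwein \& Erd\'elyi(1995)]{borwein}
P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem[Bourgain \& Szarek(1988)]{bs}
J.~Bourgain and S.~J. Szarek. The Banach--Mazur distance to the cube and the Dvoretzky--Rogers factorization. \emph{Israel Journal of Mathematics}, 62:169--180, 1988.

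\bibitem[Cohen et~al.(2019)]{cohen}
J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Diakonikolas et~al.(2020)]{dkm}
I.~Diakonikolas, D.~M. Kane, and P.~Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220, 2020.

\bibitem[Fang \& Fawzi(2021)]{fangfawzi}
K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Mathematical Programming}, 190:331--360, 2021.

\bibitem[Glaeser(1963)]{glaeser}
G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem[Goldberg \& Jerrum(1995)]{gj}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

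\bibitem[Goodfellow et~al.(2014)]{goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. arXiv:1412.6572, 2014.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[John(1948)]{john}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pp.~187--204. Interscience, 1948.

\bibitem[Kuelbs et~al.(2024)]{klp}
D.~Kuelbs, S.~Lall, and M.~Pilanci. Adversarial training of polynomial and ReLU activation networks via convex optimization. arXiv:2405.14033, 2024.

\bibitem[Lange et~al.(2026)]{lmv}
J.~Lange, C.~Marcussen, and A.~Vasilyan. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852, 2026.

\bibitem[Lange \& Vasilyan(2025)]{lv}
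J.~Lange and A.~Vasilyan. Robust learning of halfspaces under log-concave marginals. arXiv:2505.13708, 2025.

\bibitem[Ling et~al.(2009)]{ling}
C.~Ling, J.~Nie, L.~Qi, and Y.~Ye. Biquadratic optimization over unit spheres and semidefinite programming relaxations. \emph{SIAM Journal on Optimization}, 20:1286--1310, 2009.

\bibitem[Montasser et~al.(2020)]{mgds}
O.~Montasser, S.~Goel, I.~Diakonikolas, and N.~Srebro. Efficiently learning adversarially robust halfspaces with noise. In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Murty \& Kabadi(1987)]{murty}
K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Mathematical Programming}, 39:117--129, 1987.

\bibitem[P\'olik \& Terlaky(2007)]{polik}
I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Review}, 49:371--418, 2007.

\bibitem[Reznick(1995)]{reznick}
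B.~Reznick. Uniform denominators in Hilbert's seventeenth problem. \emph{Mathematische Zeitschrift}, 220:75--97, 1995.

\bibitem[Valiant \& Vazirani(1986)]{vv}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science}, 47:85--93, 1986.

\end{thebibliography}

\clearpage
\appendix
\section{Proofs of the Main Theorems}
\label{app:main}
Subsection \ref{app:upper} proves Theorems \ref{thm:smooth} and \ref{thm:main}, and Subsection \ref{app:lower} proves Theorem \ref{thm:hard}.

\subsection{Upper bound: smoothing and the S-procedure}
\label{app:upper}

\noindent\textbf{Proof of Theorem \ref{thm:smooth}:}
Let $\eta=R/(7k)$. With $v\sim\nu$ and $\omega$ independent and uniform on $[0,2\pi]$, define operators on $\cP_k$ by
\[
Ag(z)=\E\,g(z+\eta\cos\omega\cdot v),\qquad\cA=\frac{I+A}2,\qquad\cS=\sum_{i=0}^{6k}2^{-i}\cA^i.
\]
They commute with differentiation, and $\cA^ig(z)$ is an average of values of $g$ on $z+i\eta B$. The step has mean zero, so $\cA-I$ lowers degrees by at least two. In particular, $\cS$ is a positive multiple of $I$ plus a nilpotent map, and is invertible.

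\emph{One derivative.} Let $P$ be a polynomial map of degree at most $k$ into a Euclidean space. Suppose that $g\in\cP_k$ satisfies $\|P\|_2\le g$ on $z+\eta B$. Apply Lemma \ref{lem:line} on each segment $\{z+\eta tv:|t|\le1\}$ and average over $v$. Together with (\ref{eq:john}), this gives
\[
\|\nabla P(z)\|_F^2\le4d\;\E\|\partial_vP(z)\|_2^2\le\frac{24k^3d}{\eta^2}\,g(z)\,Ag(z).
\]
Since $\sqrt{g(z)Ag(z)}\le\cA g(z)$, we obtain
\begin{equation}
\label{eq:onestep}
\|\nabla P(z)\|_F\le K\,\cA g(z),\qquad K=\frac{35k^{5/2}\sqrt d}R.
\end{equation}

\emph{All derivatives.} Now let $g=yf$, so that $|f|=g$ on $x+RB$. We claim that for $0\le j\le k$,
\begin{equation}
\label{eq:allsteps}
\|\nabla^jf(z)\|_F\le K^j\cA^jg(z)\qquad\forall z\in x+(R-j\eta)B.
\end{equation}
The case $j=0$ is clear. The step from $j$ to $j+1$ is (\ref{eq:onestep}), applied to $P=\nabla^jf$ and the majorant $K^j\cA^jg$.

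Put $\phi(i)=\cA^ig(x)$, which is nonnegative for $0\le i\le7k$. Put also
\[
Q=yq(x)=\sum_{i=0}^{6k}2^{-i}\phi(i).
\]
For $i\le6k$ and $j\le k$, the average defining $\cA^i$ at $x$ stays in the region of (\ref{eq:allsteps}). By the triangle inequality,
\begin{equation}
\label{eq:shift}
\|\nabla^jq(x)\|_F\le K^j\sum_{i=0}^{6k}2^{-i}\phi(i+j)\le(2K)^j\Big(Q+\sum_{i>6k}2^{-i}|\phi(i)|\Big).
\end{equation}

\emph{The tail.} We have $0\le\phi(i)\le2^iQ$ for $i\le6k$. Hence, for $l\le k/2$,
\[
|(\cA-I)^lg(x)|\le\sum_{i=0}^l\binom li\phi(i)\le3^lQ.
\]
Higher powers of $\cA-I$ vanish on $\cP_k$. Expanding $\cA^i=(I+(\cA-I))^i$ and writing $3^l=6^l2^{-l}$, we get for every $i\ge0$
\[
|\phi(i)|\le Q\sum_{l\le k/2}\binom il3^l\le6^{k/2}(3/2)^iQ.
\]
So the last sum in (\ref{eq:shift}) is at most $3\cdot6^{k/2}(3/4)^{6k}Q\le3(0.44)^kQ\le Q$. This proves (\ref{eq:harnack}). If $Q=0$, then $q$ and all its derivatives vanish at $x$, which contradicts $f\ne0$. Thus $Q>0$. \done

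\noindent\textbf{Proof of Theorem \ref{thm:main}:}
We may assume $f\ne0$, since otherwise all labels are $+1$ and we can take $f=1$.

\emph{Feasibility.} Let $q=\cS f$, $Q_i=y_iq(x_i)>0$ and $\lambda_i=Q_i/(2k_0)$. With $D=\diag(1,\sqrt{k_0}\,I)$,
\[
D\big(y_iZ_{x_i}(q)+\lambda_iJ_{k_0}\big)D=\frac{Q_i}2I+Y_i,
\]
where $Y_i$ collects the derivatives of order at least one. Conjugation by $D$ multiplies the block of order $j\ge1$ by at most $k_0^{j/2}$. Our choice of $r$ gives $\sqrt{k_0}\,r\cdot70k^{5/2}\sqrt d/R\le1/10$. So (\ref{eq:harnack}) yields
\[
\|Y_i\|_F\le\sum_{j=1}^k\frac{(\sqrt{k_0}\,r)^j}{j!}\|\nabla^jq(x_i)\|_F\le2(e^{1/10}-1)Q_i<\frac{Q_i}4.
\]
Therefore
\begin{equation}
\label{eq:margin}
y_iZ_{x_i}(q)+\lambda_iJ_{k_0}\succeq\frac{Q_i}{4k_0}I\qquad\forall i\in[n].
\end{equation}

\emph{Running time.} Scale this solution so that the largest absolute value of a coefficient of $q$ is $1$. Let ``poly'' denote a polynomial in $d^k$ and the input length. Clearly $Q_i\le2^{\mathrm{poly}}$. By Taylor expansion at $x_i$ and (\ref{eq:harnack}), every coefficient of $q$ has absolute value at most $2^{\mathrm{poly}}Q_i$. Hence $Q_i\ge2^{-\mathrm{poly}}$.

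By (\ref{eq:margin}), the feasible set of (\ref{eq:sdp}) contains a ball of radius $2^{-\mathrm{poly}}$ within distance $2^{\mathrm{poly}}$ of the origin. If a rational symmetric matrix is not positive definite, symmetric Gaussian elimination finds a nonzero rational vector on which its quadratic form is nonpositive. This is a separation oracle, so the ellipsoid method \citep{gls} finds a feasible rational point in polynomial time.

\emph{Generalization.} Let $N=\dim\cP_k$, and let $N'=d^{O(k)}$ be the order of $Z_x(q)$, where we assume $d\ge2$. By Sylvester's criterion, ``$q$ is certified at $(x,y)$'' is a formula with one quantified variable $\lambda$ and $N'+1$ polynomial inequalities of degree $O(kN')$. Quantifier elimination \citep[Theorem 14.16]{bpr} gives an equivalent quantifier-free formula with $a=(kN')^{O(N)}$ atoms of degree $b=(kN')^{O(1)}$.

A class defined by such a formula with $N$ real parameters has VC dimension $V\le2N\log_2(8eab)$ \citep{gj}. This is polynomial in $d$. By \citet{behw}, a sample of size $O((V\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ has the following property with probability at least $1-\delta$: every $q$ that is certified on the whole sample is certified on a $1-\epsilon$ fraction of the distribution. Such a $q$ has $\err_r(q)\le\epsilon$. Finally, if $\err_R(f)=0$, then almost surely $f$ classifies the sample robustly, so (\ref{eq:sdp}) is feasible. \done

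\subsection{Lower bound: recovering a hidden assignment}
\label{app:lower}
Fix $k\ge6$. Call an integer matrix $C$ a \emph{unique system} if
\begin{itemize}
\item it has $m\ge3$ columns and at most $m$ rows, each of $\ell_1$ norm at most $6$, and
\item its kernel meets $\{-1,1\}^m$ in exactly two points, $w$ and $-w$.
\end{itemize}
We will use the learner to compute $\theta=w_1w_3$.

For $u,v\in\R^m$ let $\mu(u,v)=u_1u_2v_2v_3$. Lemma \ref{lem:form} constructs from $C$ an integer form $H(u,v)$, quadratic in each argument, in which the monomial $\mu$ does not occur and for which
\begin{equation}
\label{eq:H}
H+2m^2\theta\mu\ge0,\qquad H(w,w)=-m^2,\qquad\mu(w,w)=\theta.
\end{equation}
Let $\Gamma=m^{O(1)}$ be $2m^2$ plus the sum of the absolute values of the coefficients of $H$. Then $H+2m^2\theta\mu\le\Gamma\|u\|_2^2\|v\|_2^2$.

\paragraph{The target.} Let $l$ be a positive integer, and put $L=21\Gamma l^2$ and $h=k-4\ge2$. The variables are $t\in\R$ and $z=(z_0,s,a,b)$, where
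\[
z_0\in\R,\qquad s=(s_1,\dots,s_h)\in\R^L\times\R^L\times\R^{h-2},\qquad a,b\in(\R^m)^L.
\]
Their number is $d_0=2L(m+1)+h$. We call $s_1,\dots,s_h$ the selectors, and we call each of $s_1,\dots,s_h,a,b$ a group. For $i,j\in[L]$ put
\[
\pi_{ij}=s_{1,i}\,s_{2,j}\,s_3\cdots s_h,\qquad\mu_{ij}=\pi_{ij}\,\mu(a_i,b_j).
\]
Each $\mu_{ij}$ is a product of $k$ distinct variables. Define
\[
F(z)=z_0^k+\sum_{i,j}\pi_{ij}H(a_i,b_j),\qquad f(t,z)=t+F(z)+2m^2\theta\sum_{i,j}\mu_{ij}.
\]
The form $F$ is homogeneous of degree $k$ and is known to the reduction. We also need the envelope
\[
\beta(z)=2+(1+|z_0|)^k+\Gamma\,(1+\|a\|_1)^2(1+\|b\|_1)^2\prod_{g=1}^h(1+\|s_g\|_\infty).
\]

\paragraph{The data.} Let $M\ge k$ be a large integer and put $\Lambda=M^k$. There are three kinds of examples.
\begin{enumerate}
\item[(D1)] Call a set $I$ of at most $k+1$ coordinates of $z$ \emph{admissible} if it contains $z_0$ and does not contain all the variables of any $\mu_{ij}$. Take each admissible $I$ and each $\zeta$ supported on $I$ with entries in $\{0,\dots,k^2\}$. Include the points $(-F(\Lambda\zeta)\pm M\Lambda^{k-1},\Lambda\zeta)$ with labels $\pm1$.
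\item[(D2)] Include the points $(\pm\beta(z),z)$ with labels $\pm1$ for every $z$ with $z_0=0$ of the following two types.
\begin{enumerate}
\item[(i)] At most $k$ entries of $z$ are nonzero, and these lie in $[k]\cup\Lambda[k]$.
\item[(ii)] The selectors $s_1,s_2$ lie in $\{M\one,Me_1,\dots,Me_L\}$, and the other selectors equal $M$. The vector $(a,b)$ has at most two nonzero entries, each equal to $\pm1$.
\end{enumerate}
\item[(D3)] For each $i,j\in[L]$, include with label $+1$ the point with
\[
t=3+\Gamma(M+1)^{h-1},\qquad z_0=0,\qquad s=M(e_i,e_j,1,\dots,1),\qquad a=b=0.
\]
\end{enumerate}
There are $d_0^{O(1)}$ examples, and they can be written down without knowing $w$. The use of examples on both sides of a graph to fix coefficients, as in (D1), follows \citet{adv}.

\begin{lemma}
\label{lem:realizable}
If $M$ exceeds a fixed polynomial in $d_0$, then $f$ classifies all these examples correctly under perturbations of Euclidean norm at most $1$.
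\end{lemma}
\pf At a point of (D1), every $\mu_{ij}$ vanishes, so $f=\pm M\Lambda^{k-1}$. A perturbation changes each monomial of degree $k$ in $z$ by at most $k(2k^2\Lambda)^{k-1}$. So it changes $f$ by at most $1+(1+L^2\Gamma)k(2k^2\Lambda)^{k-1}$, which is less than $M\Lambda^{k-1}$.

For (D2), the perturbed value of $|f-t|$ is at most $\beta(z)-2$, while $t$ moves by at most $1$.

For (D3), the perturbed selector entries lie in $[-1,M+1]$, so every $\pi_{i'j'}\ge-(M+1)^{h-1}$. The values $(H+2m^2\theta\mu)(a_{i'},b_{j'})$ are nonnegative by (\ref{eq:H}), and their sum is at most $\Gamma\|a\|_2^2\|b\|_2^2\le\Gamma$. Also $z_0^k\ge-1$, and $t$ moves by at most $1$. Hence $f\ge1$. \done

The \emph{attack points} are obtained from the $(i,j)$ example of (D3) by setting $a_i=\pm w/l$ and $b_j=\pm w/l$, with all four choices of signs. Each lies at $\ell_1$ distance $2m/l$ from that example. For a polynomial $q(t,z)$, let $\Theta(q)$ be the sum of the coefficients of the monomials $\mu_{ij}$ in $q$.

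\begin{lemma}
\label{lem:decode}
There is a constant $c_0$, depending only on $k$, such that the following holds for $M\ge2^{d_0^{c_0}}$. If $q$ has degree at most $k$, classifies (D1) and (D2) correctly, and is nonnegative at all attack points, then $\theta\,\Theta(q)>0$.
\end{lemma}
\pf In Steps 1--3 we fix $C$ and $l$ and prove the claim for all sufficiently large $M$. The asymptotic notation there refers to $M\to\infty$, and its constants may depend on $C$ and $l$. Step 4 makes the threshold effective.

Suppose that there are counterexamples $q=q_M$ along a sequence $M\to\infty$. They are nonzero, because some labels are negative. We pass to subsequences freely. Convergence of polynomials means convergence of their coefficients.

\emph{Step 1: the leading terms.} Normalize $q(\Lambda^k\tau,\Lambda\zeta)$ by a positive factor so that its coefficient vector has norm one. Let $\tilde q(\tau,\zeta)\ne0$ be the limit. After this rescaling, the two points of a pair in (D1) both tend to $(-F(\zeta),\zeta)$. So $\tilde q(-F(\zeta),\zeta)=0$ on the grid $\{0,\dots,k^2\}^I$, for each admissible $I$. This expression has degree at most $k^2$ in $\zeta$, and hence vanishes on all of $\R^I$.

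It follows that $\tau+F$ divides $\tilde q$ on $\R\times\R^I$. The divisor has degree exactly $k$ there, because $z_0\in I$. So the quotient is a constant, namely the coefficient $c$ of $\tau$ in $\tilde q$. Every monomial of degree at most $k$, other than the $\mu_{ij}$, involves only $\tau$ and the variables of some admissible set. Therefore
\[
\tilde q=c(\tau+F)+\sum_{i,j}\theta_{ij}\mu_{ij}
\]
for some real numbers $\theta_{ij}$.

Let $\zeta$ be the indicator vector of the variables of $\mu_{ij}$. Then $\beta(\Lambda\zeta)/\Lambda^k\to16\Gamma$, and the pair in (D2)(i) at $\Lambda\zeta$ gives
\[
c(16\Gamma+F(\zeta))+\theta_{ij}\ \ge\ 0\ \ge\ c(-16\Gamma+F(\zeta))+\theta_{ij}.
\]
Thus $c\ge0$. If $c=0$, all $\theta_{ij}$ would vanish, contradicting $\tilde q\ne0$. So $c>0$.

We may now rescale each $q_M$ by a positive factor so that its coefficient of $t$ is $1$, and rename $\theta_{ij}/c$ as $\theta_{ij}$. Write $q=t\,U(t,z)+G(z)$. We have shown that
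\begin{equation}
\label{eq:leading}
U(\Lambda^k\tau,\Lambda\zeta)\to1,\qquad\Lambda^{-k}G(\Lambda\zeta)\to F+\sum_{i,j}\theta_{ij}\mu_{ij}.
\end{equation}
In particular, $\Theta(q)\to\sum_{i,j}\theta_{ij}$. All examples and attack points have $t=O(\Lambda^k)$ and $z=O(\Lambda)$, so $U=1+o(1)$ at all of them. Each pair in (D2) therefore gives
\begin{equation}
\label{eq:envelope}
|G(z)|\le(1+o(1))\,\beta(z).
\end{equation}

\emph{Step 2: the remaining terms.} Set $z_0=0$ from now on. Fix a monomial of $G$, and interpolate $G$ on the grid with entries $0,\dots,k$ in the variables of that monomial. By (\ref{eq:envelope}) and (D2)(i), its coefficient is $O(1)$.

Now multiply the grid coordinates in one group by $\Lambda$. The envelope becomes $O(\Lambda)$ if the group is a selector, and $O(\Lambda^2)$ if it is $a$ or $b$. Hence a monomial has coefficient $O(1/\Lambda)$ if its degree is at least two in some selector, or at least three in $a$ or in $b$. Since $\Lambda=M^k$, along a subsequence
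\[
M^{-h}G(Ms,a,b)\to\widehat G(s,a,b),
\]
where $\widehat G$ is homogeneous linear in each selector and has degree at most two in each of $a$ and $b$. Its terms of degree two in both $a$ and $b$ have total degree $k$, so they are given by (\ref{eq:leading}).

Set $s_3=\dots=s_h=1$ and average $\widehat G$ over the four sign changes $(\pm a,\pm b)$. The result is
\begin{equation}
\label{eq:even}
\overline G=G_0(s_1,s_2)+G_1(s_1,s_2;a)+G_2(s_1,s_2;b)+\sum_{i,j}s_{1,i}s_{2,j}\,(H+\theta_{ij}\mu)(a_i,b_j).
\end{equation}
Here $G_0,G_1,G_2$ are bilinear in $(s_1,s_2)$, and $G_1,G_2$ are quadratic forms in their last argument.

\emph{Step 3: summing over the copies.} By (\ref{eq:envelope}) and (D2)(ii),
\[
|\overline G|\le\Gamma(1+\|a\|_1)^2(1+\|b\|_1)^2
\]
whenever $s_1,s_2\in\{\one,e_1,\dots,e_L\}$ and $(a,b)$ is as in (D2)(ii). Taking $a=b=0$ gives $|G_0|\le\Gamma$ for these selectors. Taking $b=0$ then gives $|G_1(e_i,\one;a)|\le10\Gamma$ for every $a$ with at most two nonzero entries, each $\pm1$. By polarization, all entries of the matrix of this quadratic form have absolute value at most $10\Gamma$.

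Let $w^{(i)}\in(\R^m)^L$ have $w$ in block $i$ and zeros elsewhere. By bilinearity, and by the same argument for $G_2$,
\[
\sum_{i,j}G_0(e_i,e_j)\le\Gamma,\qquad
\sum_jG_1(e_i,e_j;w^{(i)})\le10\Gamma m^2,\qquad
\sum_iG_2(e_i,e_j;w^{(j)})\le10\Gamma m^2.
\]
At the attack points, $q\ge0$ and $t=O(M^{h-1})$. Dividing by $M^h$ and passing to the limit gives
\[
\overline G\big(e_i,e_j,w^{(i)}/l,w^{(j)}/l\big)\ge0.
\]
Sum this over $i$ and $j$, and use (\ref{eq:H}), (\ref{eq:even}) and $L/l^2=21\Gamma$:
\[
0\le\Gamma+\frac{20\Gamma m^2L}{l^2}-\frac{m^2L^2}{l^4}+\frac\theta{l^4}\sum_{i,j}\theta_{ij}
=\Gamma-21\Gamma^2m^2+\frac\theta{l^4}\sum_{i,j}\theta_{ij}.
\]
Thus $\theta\sum_{i,j}\theta_{ij}>0$. This contradicts $\theta\,\Theta(q_M)\le0$.

\emph{Step 4: an effective threshold.} A counterexample is a solution of a homogeneous system of weak and strict linear inequalities in the coefficients of $q$. The system has $d_0^{O(1)}$ rows and columns. After multiplication by $l^k$, its entries are, for $M\ge k$, fixed integer polynomials in $M$ with degree $O(1)$ and coefficients of size $d_0^{O(1)}$. In this step all constants depend only on $k$, since $m,l,\Gamma\le d_0$.

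Solvability of such a system depends only on the signs of the minors of its matrix. Indeed, by Motzkin's transposition theorem, it is unsolvable exactly when some nonnegative linear dependence among the rows uses a strict row. Such a dependence can be taken on a minimal dependent set of rows, where Cramer's rule expresses its coefficients as minors.

Each minor is an integer polynomial in $M$ with coefficients of size at most $2^{d_0^{O(1)}}$. By Cauchy's root bound, its sign is constant for $M\ge2^{d_0^{c_0}}$ with a suitable $c_0$. The system is unsolvable for all sufficiently large $M$, so it is unsolvable throughout this range. \done

\noindent\textbf{Proof of Theorem \ref{thm:hard}:}
Suppose that the learner has radius factor $\gamma=\gamma(d)\ge1$. Let $C_1$ be the constant of Lemma \ref{lem:embed}, and take $R=1/C_1$ and $l=2mC_1\lceil\gamma\rceil$. Then $d_0\le m^{c_1}\gamma^2$ for a constant $c_1$ depending only on $k$. Assume for now that
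\begin{equation}
\label{eq:dimension}
m^{c_1}\gamma(d)^2\le d/2.
\end{equation}
Choose $M$ with $d_0^{O(1)}$ bits so that Lemmas \ref{lem:realizable} and \ref{lem:decode} apply, and let $\Phi,\Psi$ be the maps of Lemma \ref{lem:embed}.

Run the learner on the uniform distribution over the images of our examples under $\Phi$. The map $\Psi$ sends $RB$ into the Euclidean unit ball, so $\err_R(f\circ\Psi)=0$ by Lemma \ref{lem:realizable}. Take $\delta=1/(3m)$, and let $1/\epsilon$ be twice the number of examples. With probability at least $1-\delta$, the output $q$ is robust at radius $R/\gamma$ on every example. Since $2m/l\le R/\gamma$, the polynomial $q\circ\Phi$ then satisfies the hypotheses of Lemma \ref{lem:decode}. Hence
\[
w_1w_3=\sign\Theta(q\circ\Phi).
\]
Permuting the columns $2,\dots,m$ of $C$ and repeating, we obtain every product $w_1w_j$. So we find $\pm w$ with probability at least $2/3$, in time polynomial in $d$.

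\citet{vv} give a randomized reduction from a 3-CNF formula in $n$ variables to a circuit of size $O(n^3)$. Every input that satisfies the circuit satisfies the formula. If the formula is satisfiable, then with probability $\Omega(1/n)$ the circuit has exactly one satisfying input. Lemma \ref{lem:circuit} turns such a circuit into a unique system with $m=O(n^3)$. We run the procedure above under a time limit, check the assignment it returns, and repeat $O(n)$ times.

If $\gamma=d^{1/2-\alpha}$, then (\ref{eq:dimension}) holds for some $d=m^{O(1/\alpha)}$. For $\ell_p$ norms, $\Phi$ is computable in polynomial time, so $\mathrm{NP}=\mathrm{RP}$. For a general sequence of normalized norms, we supply $\Phi$ as advice and fix the random bits after amplification. This gives $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Finally, let $\gamma=\sqrt d/(\log_2d)^{2c_1+2}$. Then (\ref{eq:dimension}) holds for $d=2^{\lceil m^{1/4}\rceil}$, and $\gamma\ge1$ for large $m$. For $\ell_p$ norms this solves 3-SAT in randomized time $2^{O(n^{3/4})}$, which refutes the randomized exponential time hypothesis. \done

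\section{Proofs of Auxiliary Lemmas}
\label{app:lemmas}

\subsection{A derivative bound on a segment}
\begin{lemma}
\label{lem:line}
Let $P$ and $g$ be univariate polynomials of degree at most $k$, with $P$ taking values in a Euclidean space. Suppose that $\|P(t)\|_2\le g(t)$ on $[-1,1]$. Then, for $\omega$ uniform on $[0,2\pi]$,
\[
\|P'(0)\|_2^2\le6k^3\,g(0)\;\E\,g(\cos\omega).
\]
\end{lemma}
\pf The Bernstein--Szeg\H o inequality \citep[Section 5.1]{borwein} states that a real trigonometric polynomial $T$ of degree at most $k$ satisfies
\[
T'(\omega)^2+k^2T(\omega)^2\le k^2\max T^2.
\]
Let $g_{\max}$ be the maximum of $g$ on $[-1,1]$. For a unit vector $u$, the polynomials $g_\pm=g\pm\langle u,P\rangle$ take values in $[0,2g_{\max}]$ there. Apply the inequality to $g_\pm(\cos\omega)-g_{\max}$ at $\omega=\pi/2$ to get
\[
g_\pm'(0)^2\le2k^2g_{\max}\,g_\pm(0).
\]
Consequently,
\[
\langle u,P'(0)\rangle^2=\tfrac14\big(g_+'(0)-g_-'(0)\big)^2\le\tfrac12\big(g_+'(0)^2+g_-'(0)^2\big)\le2k^2g_{\max}\,g(0).
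\]
The function $g(\cos\omega)$ is nonnegative, so each of its $2k+1$ Fourier coefficients has modulus at most its mean. Hence $g_{\max}\le3k\,\E\,g(\cos\omega)$. Maximizing over $u$ finishes the proof. \done

\subsection{Lemmas for the reduction}
Optimization of biquadratic forms is known to be NP-hard \citep{ling}. We need a version in which the sign of one coefficient encodes a bit of the witness.

\begin{lemma}
\label{lem:form}
For a unique system $C$, define
\begin{align*}
T(u,v)&=\sum_{i<j}(u_iv_j-u_jv_i)^2+\sum_{i<j}(u_iv_i-u_jv_j)^2+\|Cu\|_2^2\|v\|_2^2,\\
H(u,v)&=10^4m^4\,T(u,v)-\|u\|_2^2\|v\|_2^2.
\end{align*}
Then $\mu=u_1u_2v_2v_3$ does not occur in $H$, and (\ref{eq:H}) holds.
\end{lemma}
\pf Every monomial of $H$ has the form $u_iu_jv_iv_j$ or $u_iu_jv_l^2$, so $\mu$ does not occur. The two equalities in (\ref{eq:H}) follow from $T(w,w)=0$ and $w_2^2=1$.

For the inequality, homogeneity lets us assume that $u,v$ are unit vectors with $\langle u,v\rangle\ge0$. Then $|\mu|\le1/4$. Put $\sigma=1/(100m)$. If $T>\sigma^2$, then
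\[
H+2m^2\theta\mu\ge m^2-1-m^2/2>0.
\]

Now suppose that $T\le\sigma^2$. The first sum in $T$ equals $1-\langle u,v\rangle^2\ge\|u-v\|_2^2/2$, so $\|u-v\|_2\le\sqrt2\sigma$. The second sum then gives $|u_i^2-u_j^2|\le\sigma+2\sqrt2\sigma<4\sigma$. Averaging over $j$, we get $|mu_i^2-1|\le0.04$. With $w_i'=\sign u_i$, it follows that
\[
|\sqrt m\,u_i-w_i'|\le0.04,\qquad|\sqrt m\,v_i-w_i'|\le0.06\qquad\forall i\in[m].
\]
Each entry of the integer vector $Cw'$ has absolute value at most $\sqrt m\,\sigma+6\cdot0.04<1$. So $Cw'=0$ and $w'=\pm w$. Thus $m^2\theta\mu\ge0.94^4>1/2$. Since $H\ge-1$, the inequality follows. \done

\begin{lemma}
\label{lem:circuit}
From a Boolean circuit with exactly one satisfying input, one can construct in polynomial time a unique system with $m$ linear in the size of the circuit. The products $w_1w_j$ determine that input.
\end{lemma}
\pf Assume that all gates are NAND gates. Use one $\pm1$ variable for each input and each gate, and one further variable $w_1$. A variable is read as true when it equals $w_1$. For a gate with inputs $X,Y$ and output $Z$, add a new variable $V$ and the equation
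\[
X+Y+2Z-V-w_1=0.
\]
Take $w_1=1$. The equation is solvable exactly when $X+Y+2Z\in\{0,2\}$. This happens exactly when $Z$ is the NAND of $X$ and $Y$, and then $V$ is unique. Finally, add the equation stating that the output of the circuit equals $w_1$. The solutions with $w_1=1$ correspond bijectively to satisfying inputs, and the remaining solutions are their negatives. \done

\begin{lemma}
\label{lem:embed}
There is an absolute integer constant $C_1$ with the following property. Let $\|\cdot\|$ be an $\ell_p$ norm or a normalized norm on $\R^d$, and let $d_0\le d/2$. Then there are linear maps $\Phi:\R^{d_0}\to\R^d$ and $\Psi:\R^d\to\R^{d_0}$ with
\[
\Psi\Phi=I,\qquad\|\Phi z\|\le\|z\|_1,\qquad\|\Psi x\|_2\le C_1\|x\|.
\]
The matrix $\Phi$ is rational, with bit length polynomial in $d$. For $\ell_p$ with $p$ rational or $p=\infty$, it is computable in polynomial time.
\end{lemma}
\pf For $\ell_p$ with $p\le2$, use coordinate inclusion and projection.

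For $p>2$, let $d_1\in(d/2,d]$ be a power of two and work in the first $d_1$ coordinates. Let $X$ consist of $d_0$ columns of the Sylvester--Hadamard matrix of order $d_1$. Choose a power of two $c\in[d_1^{-1/p}/2,\,d_1^{-1/p}]$, and put $\Phi=cX$ and $\Psi=X^T/(cd_1)$. The columns of $\Phi$ have $\ell_p$ norm at most $1$, and for $x\in\R^{d_1}$ we have $\|\Psi x\|_2\le\|x\|_2/(c\sqrt{d_1})\le2\|x\|_p$.

For a general norm we use the proportional Dvoretzky--Rogers factorization of \citet{bs}. It states that for every normed space of dimension $d$ and every $d_0\le d/2$, the identity $\ell_2^{d_0}\to\ell_\infty^{d_0}$ factors through that space, with the product of the two operator norms bounded by an absolute constant. Apply this to the dual space, take adjoints, and rescale. We obtain real maps with
\[
\Psi_0\Phi_0=I,\qquad\|\Phi_0z\|\le\tfrac12\|z\|_1,\qquad\|\Psi_0x\|_2\le C_0\|x\|,
\]
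where $C_0\ge1$ is absolute.

By (\ref{eq:john}) and the symmetry of $B$, the support function of $B$ is at least $1/(2\sqrt d)$ on unit vectors. So $B_2/(2\sqrt d)\subseteq B\subseteq B_2$. We can therefore round the entries of $\Phi_0$ to $O(\log d)$ bits and obtain $\Phi$ with $\|(\Phi-\Phi_0)z\|\le\|z\|_2/(2C_0)$. Then $\|\Phi z\|\le\|z\|_1$, and $\Psi_0\Phi-I$ has spectral norm at most $1/2$. The map $\Psi=(\Psi_0\Phi)^{-1}\Psi_0$ satisfies the claim with $C_1=\lceil2C_0\rceil$. \done

\end{document}
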